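# Proximal subdifferentials of perturbed distance functions at almost every contact point in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $d_S^J$ be the perturbed distance function, assumed finite, of a closed set $S$ and a lower semicontinuous function $J$ in a finite-dimensional normed space. Wang, Li and Xu computed its proximal subdifferential at contact points (points where $d_S^J=J$), assuming well-posedness and a center Lipschitz constant less than one. We determine what remains of their formula at almost every contact point when both hypotheses are dropped. For every norm in dimension at least two, the formula can fail at almost every point of a set $S$ of positive measure, even if $J$ is $C^\infty$. Nevertheless, for the Euclidean norm, a proximal subgradient of the data is, at almost every contact point, a subgradient of $d_S^J$ with error $o(\|h\|^{4/3})$. This error is optimal in dimension at least two. We also find the optimal error for every other norm and, in the Euclidean case, for $J$ of class $C^k$, $k\ge2$.

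**Keywords** Perturbed distance function · Proximal subdifferential · Well-posedness · Density theorem · Lipschitz envelope

**Mathematics Subject Classification** 49J52 · 49K27 · 26B05 · 28A15

## 1 Introduction

Consider a nonempty closed subset $S$ of a real Banach space $X$ and a lower semicontinuous function $J:S\to\mathbb R$. The associated perturbed distance function is
$$d_S^J(x)=\inf_{s\in S}\{\|x-s\|+J(s)\},\qquad x\in X. \tag{1.1}$$
We always assume that it is finite. The minimization problem in (1.1), which goes back to Baranger [2], is denoted by $\min_J(x,S)$. We write $J+\delta_S$ for the extension of $J$ by $+\infty$, and we call
$$S_0=\{x\in S\mid d_S^J(x)=J(x)\}$$
the *contact set*.

Extending the formula for ordinary distance functions [3], Wang, Li and Xu [15, Theorem 3.3] proved that
$$\partial^Pd_S^J(x)=\partial^P(J+\delta_S)(x)\cap\mathbb B^* \tag{1.2}$$
at each $x\in S_0$ where $\min_J(x,S)$ is well-posed and the center Lipschitz constant $L_x$ of $J$ is less than one. Here $\mathbb B^*$ is the dual unit ball. They proved the same for Fréchet subdifferentials. Nam [11] and Nam and Cuong [12] obtained formulas of this kind for general coercive kernels, with a calmness constant smaller than the coercivity constant. Further pointwise formulas are due to Ivanov and Thibault [8] and to Hantoute and Zakaryan [7].

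The hypotheses of [15] can fail on all of $S_0$, as they do when $S=X$ and $J$ is linear of norm one. Yet (1.2) holds in that example. Moreover, in finite dimensions Rademacher's theorem gives the Fréchet formula at almost every contact point, with no hypothesis at all. This suggests a question that, to our knowledge, has not been considered:

*Does (1.2) hold at almost every contact point? If not, what replaces the quadratic error in the proximal inequality?*

We answer both parts for every finite-dimensional norm. To each unit functional $x^*$ we attach a function $\Theta(x^*,r)$ that depends only on the norm. Theorem 3.1 shows that, for almost every $x\in S_0$, each $x^*\in\partial^P(J+\delta_S)(x)$ falls into one of two cases. If $\|x^*\|<1$, or if $x^*$ exposes a facet of the unit ball, then $x^*\in\partial^Pd_S^J(x)$. Otherwise
$$d_S^J(x+h)-d_S^J(x)-\langle x^*,h\rangle=o\big(\Theta(x^*,\|h\|)\big). \tag{1.3}$$
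Theorem 3.4 shows that (1.3) is optimal for every norm and every unit functional that exposes no facet. The examples are well-posed and satisfy $L_x\le1$ at the points concerned. Thus $L_x<1$ cannot be relaxed to $L_x\le 1$ in [15], even outside a null set.

In dimension $n\ge2$, the optimal almost-everywhere error in the subgradient inequality is $o(\|h\|^\gamma)$ in the following cases.

| Norm | Data | $\gamma$ |
|---|---|---|
| Euclidean | $S$ closed, $J$ lower semicontinuous | $4/3$ |
| Euclidean | $S$ closed, $J\in C^k(X)$, $k\ge2$ | $2k/(k+1)$ |
| Euclidean | $S=X$, $J\in C^{1,\alpha}(X)$, $0<\alpha<1$ | $\max\{4/3,\,1+\alpha\}$ |
| $\ell_p^n$, $1\le p\le2$ | $S$ closed, $J$ lower semicontinuous | $2p/(p+1)$ |

Several classical ideas enter the proofs. Trapping a 1-Lipschitz function between two cones is familiar from mass transport [6] and from eikonal equations [4, 9]. There the vertices lie on a segment along which the function has slope exactly one, whereas no such segment need pass through a contact point here. We find approximate vertices by a density theorem for thin convex sets adapted to the norm, proved by the usual covering argument [14, Chap. I]. Anisotropic scaling was used for pointwise regularity of Hamilton–Jacobi equations in [1]. The case $S=X$, $J\in C^{1,1}$ also follows from the standard theory of semiconcave functions [5].

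## 2 Preliminaries

From now on $X$ has finite dimension $n\ge1$, $\mathbb B$ is its closed unit ball, and $\mu$ is Lebesgue measure. We abbreviate
$$d=d_S^J,\qquad f=J+\delta_S .$$

**Definition 2.1** Let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be finite at $x$. A functional $x^*$ belongs to $\partial^F\varphi(x)$ if
$$\varphi(x+h)\ge\varphi(x)+\langle x^*,h\rangle-o(\|h\|)\quad\text{as }h\to0 .$$
It belongs to $\partial^P\varphi(x)$ if this holds with $O(\|h\|^2)$ in place of $o(\|h\|)$.

The problem $\min_J(x,S)$ is *well-posed* if it has exactly one solution and all minimizing sequences tend to it. For $x\in S$, the number $L_x$ is the upper limit of $|J(y)-J(x)|/\|y-x\|$ as $y\to x$ in $S$.

The function $d$ is 1-Lipschitz and $d\le f$. Hence $S_0$ is closed, and
$$\partial^Fd(x)\subset\partial^Ff(x)\cap\mathbb B^*,\qquad \partial^Pd(x)\subset\partial^Pf(x)\cap\mathbb B^*\qquad(x\in S_0). \tag{2.1}$$

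Besides the theorems of Rademacher and Lebesgue, we use two known results.

* (Mignot [10]) If $T$ is a maximal monotone operator on $\mathbb R^n$, then for almost every $x$ in its domain, $T(x)$ is a singleton and $T(x+h)\subset T(x)+Ah+o(\|h\|)\mathbb B$ for some linear map $A$.
* (Rogers and Shephard [13]) Every convex body $K\subset\mathbb R^n$ satisfies $\mu(K-K)\le\binom{2n}{n}\mu(K)$.

**Definition 2.2** For $x^*\in\mathbb B^*$ and $t,r>0$, put
$$q_{x^*}(v)=\|v\|-\langle x^*,v\rangle,\qquad K(x^*,t)=\{v\in X\mid \|v\|\le t,\ q_{x^*}(v)\le t^2\},$$
$$Q(x^*,t)=K(x^*,t)-K(x^*,t),\qquad \Theta(x^*,r)=\inf\{t^2\mid r\mathbb B\subset Q(x^*,t)\}.$$
A unit functional $x^*$ is a *facet normal* if the cone $\{q_{x^*}=0\}$ has nonempty interior, that is, if $x^*$ exposes an $(n-1)$-dimensional face of $\mathbb B$.

The function $q_{x^*}$ is nonnegative and sublinear. The sets $K(x^*,t)$ are therefore compact convex neighborhoods of $0$, and they increase with $t$.

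**Lemma 2.1** *Let $\|x^*\|=\|e\|=\langle x^*,e\rangle=1$, $1\le p\le2$ and $A>0$. Omit $x^*$ from the notation above.*

(1) *$\Theta$ is nondecreasing, $r^2/4\le\Theta(r)\le r$ for $r\le1$, and $\Theta(\lambda r)\le\lambda^2\Theta(r)$ for $\lambda\ge1$.*

(2) *If $x^*$ is a facet normal, then $\Theta(r)=O(r^2)$ as $r\to0$. Otherwise $\Theta(r)/r^2\to\infty$.*

(3) *If $q(e+h)\le A\|h\|^p$ for all $h$, then $\Theta(r)=O(r^{2p/(p+1)})$ as $r\to0$.*

(4) *If a unit functional $\xi$ satisfies*
$$|\langle\xi,v\rangle|^p\le A\|v\|^{p-1}q(v)\quad\text{for all }v\ne0, \tag{2.2}$$
*then $\Theta(r)\ge c\,r^{2p/(p+1)}$ for some $c>0$.*

*Proof* (1) We have $Q(t)\subset2t\mathbb B$, $t^2\mathbb B\subset Q(t)$ for $t\le1$, and $\lambda K(t)\subset K(\lambda t)$ for $\lambda\ge1$.

(2) As $t\downarrow0$, the sets $t^{-1}K(t)=\{v\in\mathbb B\mid q(v)\le t\}$ decrease to $K_0=\{v\in\mathbb B\mid q(v)=0\}$. If $K_0$ has interior points, then $Q(t)\supset t(K_0-K_0)$ gives $\Theta(r)=O(r^2)$. Conversely, suppose that $r_i\mathbb B\subset Q(Cr_i)$ for some $C$ and some $r_i\downarrow0$. Compactness gives $C^{-1}\mathbb B\subset K_0-K_0$, so the convex set $K_0$ has interior points.

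(3) Put $t=(2Ar^p)^{1/(p+1)}$, so that $r\le t/2$ for small $r$. If $\|h\|\le r$, then
$$q(te/2+h)\le Ar^p(t/2)^{1-p}\le t^2 .$$
Both $te/2+h$ and $te/2$ lie in $K(t)$. Hence $r\mathbb B\subset Q(t)$.

(4) If $r\mathbb B\subset Q(t)$, then $r\le2\max_{K(t)}|\xi|\le2(At^{p+1})^{1/p}$. □

*Remark 2.1* If $n\ge2$, then for every norm there is a unit functional $e^*$ for which (2.2) holds with $p=2$. Indeed, choose an inner product $(\cdot|\cdot)$ whose norm $|\cdot|$ has maximum $1$ on $\mathbb B$, attained at $e$. Then $e^*=(e|\cdot)$ has norm one. If $u\perp e$ and $|u|=1$, then
$$(u|v)^2\le|v|^2-(e|v)^2\le\|v\|^2-\langle e^*,v\rangle^2\le2\|v\|\,q_{e^*}(v),$$
and we obtain $\xi$ by normalizing $(u|\cdot)$. Note that $\langle\xi,e\rangle=0$, and that $e^*$ is not a facet normal.

For a Euclidean norm this applies to every unit functional, and also $q(e+h)\le\|h\|^2/2$. In that case $\Theta(x^*,r)$ is comparable to $r^{4/3}$ for small $r$.

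## 3 Proximal subgradients at almost every contact point

Let $G$ be the Borel set of density points of $S_0$ at which $d$ is differentiable. Then $G\subset S_0$ and $\mu(S_0\setminus G)=0$. For $x\in G$, write
$$R_x(z)=d(z)-d(x)-\langle\nabla d(x),z-x\rangle .$$

### 3.1 The general case

In this subsection the norm and the data are arbitrary. The first lemma settles the Fréchet formula and the subgradients of norm less than one.

**Lemma 3.1** *Let $x\in G$.*

(1) *We have $\partial^Ff(x)=\partial^Fd(x)=\{\nabla d(x)\}$.*

(2) *If $x^*\in\partial^Pf(x)$ and $\|x^*\|<1$, then $x^*\in\partial^Pd(x)$.*

*Proof* (1) Let $x^*\in\partial^Ff(x)$ and $v\in X$. By density, there are points $y_t=x+tv+o(t)$ in $S_0$ as $t\downarrow0$. Since $f=d$ on $S_0$, we get $\langle\nabla d(x),v\rangle\ge\langle x^*,v\rangle$. Hence $x^*=\nabla d(x)$, and (2.1) gives the rest.

(2) Put $\theta=1-\|x^*\|$. Choose $r>0$ such that $|R_x(w)|\le\theta\|w-x\|/4$ for $\|w-x\|\le2r$. Let $z=x+h$ with $0<\|h\|\le r$, and let $0<\varepsilon<\theta\|h\|/4$. Pick $y\in S$ with $\|z-y\|+J(y)\le d(z)+\varepsilon$.

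Suppose that $\|y-z\|>\|h\|$. The point $w\in[z,y]$ at distance $\|h\|$ from $z$ then satisfies
$$\|h\|-\varepsilon\le d(z)-d(w)\le(1-\theta)\|h\|+\tfrac34\theta\|h\|,$$
contrary to the choice of $\varepsilon$. So $\|y-x\|\le2\|h\|$. For small $h$, the proximal inequality for $f$, with constant $\sigma$, now yields
$$d(z)+\varepsilon\ge\langle x^*,z-y\rangle+d(x)+\langle x^*,y-x\rangle-4\sigma\|h\|^2 .$$
Let $\varepsilon\to0$. □

**Lemma 3.2** *Up to a null set, $D=\{x\in G\mid\partial^Pf(x)\ne\emptyset\}$ is a countable union of compact sets $E\subset D$, each having a constant $C$ such that*
$$\|\nabla d(y)-\nabla d(x)\|\le C\|y-x\|,\qquad|R_x(y)|\le C\|y-x\|^2\qquad(x,y\in E). \tag{3.1}$$

*Proof* Fix an auxiliary Euclidean norm $|\cdot|$ and use it to identify $X^*$ with $X$. For $m\in\mathbb N$, let $A_m$ be the set of $x\in G$ such that
$$f(y)\ge d(x)+\langle\nabla d(x),y-x\rangle-m|y-x|^2\quad\text{for all }y\in X .$$
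This is a closed condition on the pair $(x,\nabla d(x))$, so $A_m$ is Borel. Lemma 3.1 and the inequality $f(y)\ge d(x)-\|y-x\|$ give $D=\bigcup_mA_m$.

For $x,y\in A_m$ we have $R_x(y)\ge-m|y-x|^2$ and
$$R_x(y)+R_y(x)=\langle\nabla d(y)-\nabla d(x),y-x\rangle. \tag{3.2}$$
Thus $x\mapsto\nabla d(x)+2mx$ is monotone on $A_m$. Apply Mignot's theorem to a maximal monotone extension. Since $\nabla d$ is bounded, the Borel sets
$$A_{m,i}=\{x\in A_m\mid\|\nabla d(y)-\nabla d(x)\|\le i\|y-x\|\text{ for all }y\in A_m\}$$
cover almost all of $A_m$. On $A_{m,i}$, the upper bound for $R_x(y)$ follows from (3.2) and the lower bound for $R_y(x)$. Inner regularity of $\mu$ finishes the proof. □

For $x\in G$, write $K_x(t)=K(\nabla d(x),t)$ and $Q_x(t)=Q(\nabla d(x),t)$. These sets may become arbitrarily thin as $t\to0$, and their orientation depends on $x$. They nevertheless obey a density theorem.

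**Lemma 3.3** *Let $E\subset G$ be a compact set satisfying (3.1). For almost every $x\in E$,*
$$\lim_{t\downarrow0}\frac{\mu\big((x+2Q_x(t))\setminus E\big)}{\mu(2Q_x(t))}=0. \tag{3.3}$$

*Proof* Fix $\varepsilon>0$, and let $N$ be the set of $x\in E$ where the upper limit exceeds $\varepsilon$. Let $U\supset E$ be open. For each $x\in N$, choose $t_x\in(0,1]$ such that $V_x=x+2Q_x(t_x)$ lies in $U$ and $\mu(V_x\setminus E)>\varepsilon\mu(V_x)$.

For $i=0,1,\dots$ in turn, select among the sets with $2^{-i-1}<t_x\le2^{-i}$ a maximal family whose members are disjoint from each other and from those already selected. The selected sets form a countable disjoint family. Every $V_y$ with $y\in N$ meets a selected $V_x$ with $t_y\le2t_x$.

For such a pair, $\|x-y\|\le4t_x+4t_y\le12t_x$. By (3.1), every $v\in K_y(t_y)$ satisfies
$$\|v\|\le2t_x,\qquad q_{\nabla d(x)}(v)\le t_y^2+C\|x-y\|\|v\|\le Mt_x^2,$$
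where $M=4+24C$. Hence $Q_y(t_y)\subset MQ_x(t_x)$, and so $y\in x+2(1+M)Q_x(t_x)$. The outer measure of $N$ is therefore at most
$$(1+M)^n\sum_{V_x\text{ selected}}\mu(V_x)\le(1+M)^n\varepsilon^{-1}\mu(U\setminus E).$$
The right-hand side can be made arbitrarily small by the choice of $U$. □

**Theorem 3.1** *For almost every $x\in S_0$, each $x^*\in\partial^Pf(x)$ lies in $\mathbb B^*$ and has the following properties.*

(1) *If $\|x^*\|<1$ or $x^*$ is a facet normal, then $x^*\in\partial^Pd(x)$.*

(2) *Otherwise,*
$$d(x+h)-d(x)-\langle x^*,h\rangle=o\big(\Theta(x^*,\|h\|)\big)\quad\text{as }h\to0 .$$

*Proof* By Lemmas 3.1–3.3, we may assume that $x$ lies in a compact set $E$ satisfying (3.1), that (3.3) holds at $x$, and that $x^*=\nabla d(x)$ has norm one.

Fix $\varepsilon\in(0,1]$. For $h\ne0$, put $z=x+h$ and $t=\sqrt{2\Theta(x^*,\|h\|)}$. Then $h\in Q_x(t)$, and $t\to0$ as $h\to0$. Both sets $z\pm\varepsilon K_x(t)$ lie in $x+2Q_x(t)$. By the Rogers–Shephard inequality, each occupies at least the fraction $(\varepsilon/2)^n\binom{2n}{n}^{-1}$ of its measure. So, by (3.3), for all small $h$ there are $v,w\in\varepsilon K_x(t)$ with
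$$z+v\in E,\qquad z-w\in E .$$

Since $d$ is 1-Lipschitz,
$$d(z+v)-\|v\|\le d(z)\le d(z-w)+\|w\| .$$
Subtracting $d(x)+\langle x^*,h\rangle$ gives
$$R_x(z+v)-q_{x^*}(v)\le R_x(z)\le R_x(z-w)+q_{x^*}(w).$$
Together with (3.1), this yields
$$|R_x(z)|\le C(\|h\|+\varepsilon t)^2+\varepsilon t^2\le2C\|h\|^2+2(2C+1)\,\varepsilon\,\Theta(x^*,\|h\|).$$
As $\varepsilon$ is arbitrary, both assertions follow from Lemma 2.1(2). □

### 3.2 The smooth case

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We write $J\in C^{1,\omega}(X)$ if $J$ is differentiable and
$$\|\nabla J(y)-\nabla J(z)\|\le H\omega(\|y-z\|)$$
for some $H$ and all $y,z$. The choice $\omega(r)=r^\alpha$ gives $C^{1,\alpha}(X)$. When $S\ne X$, the statement $J\in C^k(X)$ means that $J$ is the restriction to $S$ of a $C^k$ function on $X$, also denoted by $J$.

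Smoothness of $J$ has different effects for $S=X$ and for a general closed set.

**Theorem 3.2** *Let $S=X$ and $J\in C^{1,\omega}(X)$. For almost every $x\in S_0$, each $x^*\in\partial^PJ(x)$ satisfies*
$$d(x+h)\ge d(x)+\langle x^*,h\rangle-O(\|h\|^2)-o\big(\|h\|\,\omega(\|h\|)\big).$$

*Proof* The inequality
$$J(y+v)+J(y-v)-2J(y)\le2H\|v\|\,\omega(\|v\|)$$
passes from $J$ to $d$, because $d(z)=\inf_w\{J(z-w)+\|w\|\}$.

Let $x$ be a density point of one of the sets $E$ in Lemma 3.2, and fix $\varepsilon\in(0,1]$. For small $h\ne0$, the set $E$ fills more than half of the ball with center $z=x+h$ and radius $\varepsilon\|h\|$. Hence $z\pm v\in E$ for some $v$ with $\|v\|\le\varepsilon\|h\|$. Consequently,
$$R_x(z)\ge\frac{R_x(z+v)+R_x(z-v)}2-H\|v\|\,\omega(\|v\|)\ge-4C\|h\|^2-H\varepsilon\|h\|\,\omega(\|h\|).\qquad\square$$

**Theorem 3.3** *Let $X$ be Euclidean and let $S$ be closed.*

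(1) *If $J\in C^k(X)$ with $k\ge2$, then for almost every $x\in S_0$ with $\|\nabla J(x)\|=1$,*
$$d(x+h)-d(x)-\langle\nabla J(x),h\rangle=o\big(\|h\|^{2k/(k+1)}\big).$$

(2) *If $J$ is real analytic on $X$, then (1.2) holds almost everywhere on $S_0$.*

*Proof* In both cases $\partial^Pf(x)=\{\nabla J(x)\}=\{\nabla d(x)\}$ for $x\in G$, by Lemma 3.1.

(1) Fix an open ball $U$ and put $E=\{x\in S_0\cap U\mid\|\nabla J(x)\|=1\}$. Let $\Gamma_t$ be the flow of a compactly supported $C^1$ vector field equal to $\nabla J$ on $U$. Let $N$ be the Borel set of $x\in E$ for which $0$ is not a density point of $\{t\mid\Gamma_t(x)\in E\}$.

For every $x\in X$, the set $\{t\mid\Gamma_t(x)\in N\}$ is null by the one-dimensional density theorem. By Fubini's theorem, $\Gamma_t^{-1}(N)$ is null for almost every $t$. Since $\Gamma_t$ is a $C^1$ diffeomorphism, $N$ is null.

Now let $x\in(E\cap G)\setminus N$ be a density point of $E$. Put $e=\nabla J(x)$ and $\gamma(t)=\Gamma_t(x)$. The $C^{k-1}$ function $\phi=\|\nabla J\|^2-1$ vanishes on $E$. Its Taylor polynomial of degree $k-1$ at $x$ is zero, since otherwise $\phi$ would have no zeros in some truncated open cone with vertex $x$. Therefore
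$$\gamma''=\tfrac12\nabla\phi(\gamma)=o(|t|^{k-2}),\qquad(J\circ\gamma)'=1+\phi(\gamma)=1+o(|t|^{k-1}).$$
Integration gives $\gamma(t)=x+te+o(|t|^k)$ and $J(\gamma(t))=J(x)+t+o(|t|^k)$. Since $d$ is 1-Lipschitz and equals $J$ on $E$,
$$d(x+te)=d(x)+t+o(|t|^k)\quad\text{as }t\to0\text{ with }\gamma(t)\in E. \tag{3.4}$$

Fix $\lambda>0$. For small $h\ne0$, choose $t$ between $\lambda\|h\|^{2/(k+1)}$ and twice this number such that $\gamma(\pm t)\in E$. We have
$$d(x+te)-\|te-h\|\le d(x+h)\le d(x-te)+\|te+h\|$$
and $\|te\pm h\|\le t\pm\langle e,h\rangle+\|h\|^2/(2t)$. With (3.4), these give $|R_x(x+h)|\le o(t^k)+\|h\|^2/(2t)$. Hence
$$\limsup_{h\to0}\frac{|R_x(x+h)|}{\|h\|^{2k/(k+1)}}\le\frac1{2\lambda}.$$
Let $\lambda\to\infty$.

(2) Either $\{\|\nabla J\|=1\}$ is null, and Lemma 3.1(2) applies, or $\|\nabla J\|\equiv1$. In the latter case $J$ is 1-Lipschitz. Then $d\ge J$ on $X$ with equality on $S$, so $\nabla J(x)\in\partial^Pd(x)$ for all $x\in S$. □

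### 3.3 Sharpness

**Definition 3.1** Let $\eta:(0,\infty)\to(0,\infty)$, and let $e^*$ be a unit functional. The pair $(S,J)$ *violates the rate $\eta$ at $x\in S_0$ with slope $e^*$* if $\min_J(x,S)$ is well-posed, $L_x\le1$, $e^*\in\partial^Pf(x)$, and
$$\liminf_{h\to0}\frac{d(x+h)-d(x)-\langle e^*,h\rangle}{\eta(\|h\|)}=-\infty .$$

For $\eta(r)=r^2$, this implies that (1.2) fails at $x$.

Our examples are small perturbations of the linear function $e^*$. Lowering it at one point creates a long, narrow valley in the graph of $d$. We place such valleys periodically at a sequence of scales. They remove little measure from the contact set, but pass close to every remaining point.

Fix $e^*$ and $e$ with $\|e^*\|=\|e\|=\langle e^*,e\rangle=1$. Write $\tau(x)=\langle e^*,x\rangle$ and $q=q_{e^*}$. Fix positive numbers $\varepsilon_j$ with $\sum_{j\ge1}\varepsilon_j\le1/8$.

Stage $j$ of the construction uses positive numbers $t_j,\rho_j,c_j$ and a unit functional $\xi_j$. Put $r_j=\varepsilon_jt_j$, $P_j=\rho_j/\varepsilon_j$ and $c_0=1$. We require that
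$$c_j\le\varepsilon_jr_j^2,\qquad t_j+4P_j\le2^{-j}c_{j-1}, \tag{3.5}$$
$$|\langle\xi_j,e\rangle|\le\tfrac12,\qquad|\langle\xi_j,v\rangle|\le\rho_j\ \text{ whenever }\|v\|\le2t_j\text{ and }q(v)\le8c_j. \tag{3.6}$$
It follows from (3.5) that $t_j,P_j\le1$, that $8c_j\le t_j^2$, and that
$$t_j+4P_j\le2^{-j}c_i\le r_i\quad(1\le i<j),\qquad\sum_{i\ge j}c_i\le2c_j. \tag{3.7}$$

Choose a smooth function $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\chi(0)=1$. Choose a smooth function $\beta:\mathbb R\to[0,8]$ supported in $[-1,0]$, with $\int\beta=4$. Define
$$a_j(s)=\sum_{m\in\mathbb Z}\chi\Big(\frac{s-mt_j}{r_j}\Big),\qquad b_j(s)=\sum_{m\in\mathbb Z}\chi\Big(\frac{s-mP_j}{\rho_j}\Big),$$
$$\psi_j(s)=\frac{c_j}{r_j}\int_0^s\sum_{m\in\mathbb Z}\beta\Big(\frac{\sigma-mt_j}{r_j}\Big)\,d\sigma,\qquad\psi=\sum_j\psi_j .$$
Then $0\le a_j,b_j\le1$, $0\le\psi'\le1$, and
$$\psi_j(s+t_j)-\psi_j(s)=4c_j. \tag{3.8}$$
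In particular, $\psi$ is strictly increasing. For $l\ge1$ we also have
$$|\psi_j^{(l)}|+c_j|a_j^{(l)}|\le C_l\,c_jr_j^{-l}, \tag{3.9}$$
with $C_l$ independent of $j$.

Let $E$ be the closed set of all $x$ such that, for every $j$,
$$\operatorname{dist}(\tau(x),t_j\mathbb Z)\ge2r_j,\qquad\operatorname{dist}(\langle\xi_j,x\rangle,P_j\mathbb Z)\ge3\rho_j .$$
At stage $j$, the excluded values form periodic subsets of $\mathbb R$ with periods at most $1$ and densities $4\varepsilon_j$ and $6\varepsilon_j$. Fubini's theorem gives
$$\mu(\mathbb B\setminus E)\le C_X\sum_j\varepsilon_j, \tag{3.10}$$
where $C_X$ depends only on $X$. We take $\sum_j\varepsilon_j$ small enough that $\mu(E)>0$.

Finally, put $g=\tau-\psi\circ\tau$ and
$$N_j=\{y\mid\tau(y)\in t_j\mathbb Z,\ \langle\xi_j,y\rangle\in P_j\mathbb Z,\ \operatorname{dist}(y,E)\le t_j+4P_j\}.$$
We consider two pairs:
$$S_1=X,\qquad J_1(y)=g(y)-\sum_jc_j\,a_j(\tau(y))\,b_j(\langle\xi_j,y\rangle),$$
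$$S_2=E\cup\bigcup_jN_j,\qquad J_2(y)=g(y)-\sum_jc_j\,a_j(\tau(y)).$$
The set $S_2$ is closed because $t_j+4P_j\to0$, and $\mu(S_2\setminus E)=0$. Both functions are continuous and differ by a bounded amount from the 1-Lipschitz function $g$. So both perturbed distance functions are finite.

**Lemma 3.4** *Assume (3.5) and (3.6). Let $(S,J)$ be either of these pairs, and let $x\in E$.*

(1) *We have $J(x+h)=J(x)+\langle e^*,h\rangle+O(\|h\|^2)$. In particular, $e^*\in\partial^Pf(x)$ and $L_x\le1$.*

(2) *The point $x$ lies in $S_0$, and $\min_J(x,S)$ is well-posed.*

(3) *For every $j$ there is $h_j\in\ker e^*$ with $0<\|h_j\|\le4P_j$ and $d(x+h_j)\le d(x)-c_j/2$.*

*Proof* (1) By (3.5) and (3.9), the functions $g$ and $J_2$ are $C^2$ on $X$. Each $a_j$ and each $\psi_j'$ vanishes near $\tau(x)$. Thus $g(x)=J_2(x)$ and $\nabla g(x)=\nabla J_2(x)=e^*$. It remains to note that $J_2\le J_1\le g$.

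(2) For $y\in X$, put $v=x-y$ and
$$\Delta(y)=\|v\|+g(y)-g(x)=q(v)+\psi(\tau(x))-\psi(\tau(y)).$$
If $\tau(v)\ge0$, then $\Delta(y)\ge q(v)$. If $\tau(v)<0$, then $\Delta(y)\ge\|v\|$, because $\psi'\le1$. So $\Delta(y)\ge q(v)/2$ in all cases. We claim that
$$\operatorname{dist}(\langle\xi_j,y\rangle,P_j\mathbb Z)\le\rho_j\quad\Longrightarrow\quad\Delta(y)\ge4c_j. \tag{3.11}$$
There are three cases.

* If $\tau(v)\ge t_j$, the claim follows from (3.8).
* If $\tau(v)<t_j$ and $\|v\|>2t_j$, then $q(v)>t_j\ge8c_j$.
* If $\|v\|\le2t_j$, then $q(v)>8c_j$ by (3.6), since $|\langle\xi_j,v\rangle|\ge2\rho_j$.

Suppose now that $y\in S$ and $J(y)\ne g(y)$. Let $j$ be the first index whose term in the series for $g(y)-J(y)$ is nonzero. Then the premise of (3.11) holds. For $J_1$, this follows from $b_j(\langle\xi_j,y\rangle)\ne0$. For $J_2$, the point $y$ lies in some $N_l$. By (3.7), $a_i(\tau(y))=0$ for $i<l$, while $a_l(\tau(y))=1$. Hence $j=l$ and $\langle\xi_j,y\rangle\in P_j\mathbb Z$.

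By (3.7) and (3.11), $g(y)-J(y)\le2c_j\le\Delta(y)/2$. We conclude that
$$\|x-y\|+J(y)-J(x)\ge\Delta(y)/2\ge0\quad\text{for all }y\in S .$$
Thus $x\in S_0$. Distinguishing the cases $\tau(v)\le\|v\|/2$ and $\tau(v)>\|v\|/2$, we also find that
$$\Delta(y)\ge\min\big\{\|v\|/4,\ \psi(\tau(x))-\psi(\tau(x)-\|v\|/2)\big\}.$$
Since $\psi$ is strictly increasing, every minimizing sequence tends to $x$.

(3) Take a unit vector $w$ with $\langle\xi_j,w\rangle=1$. The vector $w-\tau(w)e$ lies in $\ker e^*$ and has norm at most $2$, and $\xi_j$ is at least $1/2$ on it. Rescaling gives $u\in\ker e^*$ with $\langle\xi_j,u\rangle=1$ and $\|u\|\le4$.

Choose $\lambda\in[0,t_j)$ and $\nu\in(0,P_j]$ such that
$$\tau(x)-\lambda\in t_j\mathbb Z,\qquad\langle\xi_j,x-\lambda e\rangle+\nu\in P_j\mathbb Z .$$
Put $h_j=\nu u$ and $y=x+h_j-\lambda e$. Then $y\in N_j\subset S$ and $J(y)\le g(y)-c_j$. Hence
$$d(x+h_j)\le\lambda+J(y)\le d(x)-c_j+\psi(\tau(x))-\psi(\tau(y)). \tag{3.12}$$

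Consider the interval $I=[\tau(y),\tau(x)]$. For $i<j$, the function $\psi_i$ is constant on $I$, because $t_j\le r_i$ and $x\in E$. The function $\psi_j$ is constant on $I$ as well, because $\tau(y)\in t_j\mathbb Z$, $\lambda\le t_j-2r_j$, and $\beta$ is supported in $[-1,0]$. For $i>j$, the increment of $\psi_i$ over $I$ is at most
$$4c_i(t_j/t_i+1)\le8c_i/t_i\le t_i\le2^{-i}c_j .$$
So $\psi$ increases by at most $c_j/2$ over $I$, and (3.12) gives the assertion. □

**Theorem 3.4** *Let $X$ be any normed space of finite dimension $n\ge2$, and let $0<\varepsilon<\mu(\mathbb B)$. In each of the following cases there are a pair $(S,J)$ and a closed set $E\subset S_0$, with $\mu(\mathbb B\setminus E)<\varepsilon$, such that $(S,J)$ violates the rate $\eta$ with slope $e^*$ at every point of $E$.*

(1) *The unit functional $e^*$ is not a facet normal, and $\eta(r)=o(\Theta(e^*,r))$. One can take $J\in C^2(X)$ and $\mu(S\setminus E)=0$.*

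(2) *The unit functional $e^*$ is not a facet normal, $\omega$ is a modulus, and $\eta(r)=o(\min\{\Theta(e^*,r),r\omega(r)\})$. One can take $S=X$ and $J\in C^{1,\omega}(X)$.*

(3) *The functional $e^*$ is as in Remark 2.1, $k\ge2$, and $\eta(r)=o(r^{2k/(k+1)})$. One can take $J\in C^k(X)$ and $\mu(S\setminus E)=0$.*

(4) *The functional $e^*$ is as in Remark 2.1, and $\eta(r)=r^2$. One can take $J\in C^\infty(X)$ and $\mu(S\setminus E)=0$.*

*Proof* Fix the $\varepsilon_j$ so that the right-hand side of (3.10) is less than $\varepsilon$. By Lemma 3.4, it suffices to choose the stages inductively so that (3.5), (3.6) and
$$c_j\ge j\sup_{0<r\le4P_j}\eta(r) \tag{3.13}$$
hold, and then to check the smoothness of $J$.

In each case, stage $j$ will depend on one free parameter, and $t_j,P_j\to0$ as this parameter tends to $0$. So the second condition in (3.5) holds for all small values of the parameter. The same is true of (3.13) provided that
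$$c_j\ge\kappa_j\Phi(4P_j), \tag{3.14}$$
where $\Phi$ is nondecreasing, $\eta=o(\Phi)$, and $\kappa_j>0$ does not depend on the parameter.

*Cases* (1) *and* (2). The free parameter is $\rho_j$, and we put $t_j=\frac14\sqrt{\Theta(e^*,\rho_j)}$. By Lemma 2.1, $t_j\to0$ and $\rho_j/t_j\to0$ as $\rho_j\to0$. We may therefore assume that $\rho_j\le r_j$.

By the definition of $\Theta$, the ball $\rho_j\mathbb B$ is not contained in $Q(e^*,3t_j)$. Separation provides a unit functional $\xi_j$ with $|\xi_j|\le\rho_j$ on this symmetric convex set, and hence on $K(e^*,3t_j)$. Since $3t_je\in K(e^*,3t_j)$, we get $|\langle\xi_j,e\rangle|\le\rho_j/(3t_j)\le1/2$. Thus (3.6) holds whenever $c_j\le t_j^2$.

Let $\Phi(r)=\Theta(e^*,r)$ in case (1), and $\Phi(r)=\min\{\Theta(e^*,r),r\omega(r)\}$ in case (2). Put
$$c_j=\varepsilon_j^3\,\Phi(\rho_j)/16\le\varepsilon_jr_j^2 .$$
Since $\Phi(\lambda r)\le\lambda^2\Phi(r)$ for $\lambda\ge1$, inequality (3.14) holds with $\kappa_j=\varepsilon_j^5/256$.

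In case (1) we use $(S_2,J_2)$, which is of class $C^2$ by (3.9).

In case (2) we use $(S_1,J_1)$. Let $T_j$ be the $j$th term of the series for $g-J_1$. As $\rho_j\le r_j$, its first and second derivatives are bounded by $Cc_j/\rho_j$ and $Cc_j/\rho_j^2$, with $C$ independent of $j$. By the concavity and monotonicity of $\omega$,
$$\|\nabla T_j(y)-\nabla T_j(z)\|\le2C\varepsilon_j^3\,\omega(\rho_j)\min\{1,\|y-z\|/\rho_j\}\le2C\varepsilon_j^3\,\omega(\|y-z\|).$$
The series $\sum_j\nabla T_j$ converges uniformly, and $\nabla g$ is bounded and Lipschitz. Hence $J_1\in C^{1,\omega}(X)$.

*Cases* (3) *and* (4). The free parameter is $t_j$, and we use $(S_2,J_2)$. Take $e$, $\xi$ and $A$ from Remark 2.1, and put
$$\xi_j=\xi,\qquad\rho_j=4\sqrt{At_jc_j}.$$
Then (3.6) follows from (2.2).

In case (3), take $c_j=\varepsilon_jr_j^k$. For fixed $j$, the numbers $c_j$ and $P_j$ are constant multiples of $t_j^k$ and $t_j^{(k+1)/2}$. So (3.14) holds with $\Phi(r)=r^{2k/(k+1)}$. By (3.9), $J_2\in C^k(X)$.

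In case (4), take $c_j=\varepsilon_jr_j^{j+1}$. By (3.9), $J_2\in C^\infty(X)$. Moreover,
$$\frac{c_j}{(4P_j)^2}=\frac{\varepsilon_j^2}{256\,A\,t_j},$$
so (3.13) holds for small $t_j$. □

We can now say when formula (1.2) itself is valid almost everywhere.

**Corollary 3.1** *For every finite-dimensional norm, the following statements are true.*

(1) *Formula (1.2) holds almost everywhere on $S_0$ for all pairs $(S,J)$ if and only if $n=1$. If $n\ge2$, it can fail at almost every point of a set $S$ of positive measure, with $J\in C^\infty(X)$.*

(2) *Let $n\ge2$ and $S=X$. Formula (1.2) holds almost everywhere on $S_0$ for all $J\in C^{1,\omega}(X)$ if and only if $\omega(r)=O(r)$ as $r\to0$.*

*Proof* If $n=1$, both unit functionals are facet normals, so Theorem 3.1 and (2.1) give (1.2) almost everywhere. If $n\ge2$, use Theorem 3.4(4).

In (2), sufficiency follows from Theorem 3.2. If $\omega(r)$ is not $O(r)$, then $\omega(r)/r\to\infty$ by concavity. Theorem 3.4(2) then applies with $\eta(r)=r^2$ and with $e^*$ from Remark 2.1. □

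Call $\gamma$ the *sharp exponent* for a class of pairs $(S,J)$ if both of the following hold.

* For every pair in the class and almost every $x\in S_0$, each $x^*\in\partial^Pf(x)$ satisfies $d(x+h)\ge d(x)+\langle x^*,h\rangle-o(\|h\|^\gamma)$.
* Every rate $\eta(r)=o(r^\gamma)$ is violated on a set of positive measure by some pair in the class.

**Corollary 3.2** *Let $X$ be Euclidean and $n\ge2$. The sharp exponent is*

(1) *$4/3$ for closed $S$ and lower semicontinuous $J$;*

(2) *$2k/(k+1)$ for closed $S$ and $J\in C^k(X)$, $k\ge2$;*

(3) *$\max\{4/3,1+\alpha\}$ for $S=X$ and $J\in C^{1,\alpha}(X)$, $0<\alpha<1$.*

*Proof* By Remark 2.1, $\Theta(x^*,r)$ is comparable to $r^{4/3}$ for every unit functional $x^*$. The estimates follow from Theorems 3.1–3.3. Their optimality follows from parts (1), (3) and (2) of Theorem 3.4, respectively. □

Two remarks and an example conclude the paper.

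*Remark 3.1* For $S=X$, the function $d$ is the largest 1-Lipschitz minorant of $J$. Passing to this minorant can destroy almost-everywhere second-order differentiability.

Indeed, take the function $J_1$ from the proof of Corollary 3.1(2). By the Borel–Cantelli lemma, almost every $x$ satisfies $\operatorname{dist}(\tau(x),t_j\mathbb Z)\ge2r_j$ for all large $j$. For these $j$, the term $T_j$ vanishes near $x$, and $0\le T_j(x+h)\le\varepsilon_j\|h\|^2$ for all $h$. The tail of the series is therefore $o(\|h\|^2)$, so $J_1$ has a second-order Taylor expansion almost everywhere. On the other hand, $\partial^Pd$ is empty on $E$ by (2.1), so $d$ has no such expansion at any point of $E$.

*Remark 3.2* The failure of (1.2) carries over to every Banach space $Y$ of dimension at least two. Let $\pi:Y\to X$ be a quotient map onto a two-dimensional space, and take $(S,J)$ and $E$ from Theorem 3.4(4). The pair $(\pi^{-1}(S),J\circ\pi)$ has perturbed distance function $d\circ\pi$.

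Let $y\in\pi^{-1}(E)$. If $(y_i)$ is a minimizing sequence at $y$, then $(\pi y_i)$ is minimizing at $\pi y$. Hence $J(\pi y_i)\to J(\pi y)$, which forces $y_i\to y$. So the problem at $y$ is well-posed, and clearly $L_y\le1$. Since $\pi$ has a bounded linear right inverse, the unit functional $e^*\circ\pi$ belongs to the right-hand side of (1.2) but not to the left-hand side.

*Example 3.1* Let $X=\ell_p^n$ with $n\ge2$ and $1\le p\le2$. The hypothesis of Lemma 2.1(3) holds for every unit functional, with $A=2$. For $p=1$ this is immediate. For $p>1$, sum the scalar inequality
$$|a+b|^p\le|a|^p+p|a|^{p-1}\operatorname{sgn}(a)\,b+2|b|^p$$
over the coordinates, and use $s\le1+(s^p-1)/p$ for $s\ge0$.

In the other direction, every unit vector $v$ satisfies
$$|v_2|^p\le1-|v_1|^p\le p(1-v_1).$$
This is (2.2) for the first two coordinate functionals. By Theorems 3.1 and 3.4(1), the sharp exponent for closed $S$ and lower semicontinuous $J$ is $2p/(p+1)$. In particular, in $\ell_1^n$ the error $o(\|h\|)$ given by Rademacher's theorem cannot be improved, even at contact points where the data have a proximal subgradient.
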